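# A Hierarchy of Tractable Subsets Based on Even Cycles: Listing Stable Models in Single-Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Eliyahu (1996) sorted all propositional knowledge bases (normal logic programs) into classes $\Omega_1,\Omega_2,\dots$ by their distance from stratification. We study a more inclusive hierarchy. Let $\tau$ be the least number of atoms whose removal from the dependency graph leaves each strongly connected component either without negative edges or without even cycles. Let $\Psi_k$ consist of the knowledge bases with $2^\tau\le k$. Then $\Omega_k\subseteq\Psi_k$, no finite union of the classes $\Omega_j$ contains $\Psi_2$, and a member of $\Psi_k$ has at most $k$ stable models. We prove that a deterministic algorithm, given only the knowledge base, lists these models in time $2^{O(\tau)}l^{O(1)}\le(kl)^{O(1)}$, where $l$ is the input length. Earlier results give such a bound for the deletion distance to stratification. For the distance to graphs without even cycles, they give only an unspecified computable dependence on the distance. Our dependence on $\tau$ is optimal for listing, up to the constant in the exponent. That constant is very large, and computing the least $k$ exactly is NP-hard.

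## 1. Introduction

Stable models give the meaning of normal logic programs, and they also describe the labelings of truth maintenance systems (Gelfond & Lifschitz, 1988; Elkan, 1990). Since even their existence is NP-hard to decide, one looks for structural measures that bound the cost of computing them. In Ben-Eliyahu's (1996) hierarchy, a member of $\Omega_k$ with length $l$ and $n$ atoms has at most $k$ stable models, and her algorithm AAS lists them in time $O(lnk)$.

### 1.1 Stable Models and Even Cycles

That hierarchy charges for negation inside cycles of the dependency graph, whatever their parity. Yet a choice between stable models requires an *even* cycle, one with an even number of negative edges. Given a set $F$ of atoms that meets all even cycles, we can find the stable models by trying the $2^{|F|}$ assignments to $F$.

The difficulty is that $F$ is not given. Exhaustive search costs $n^{O(|F|)}$ (Fichte, 2012). The theorem of Gorsky, Kawarabayashi, Kreutzer, and Wiederrecht (2024) leads to time $f(|F|)\,l^{O(1)}$, where the computable function $f$ comes from the directed grid and flat wall theorems.

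### 1.2 The New Hierarchy

Our parameter $\tau$ is at most the number of atoms needed to meet all even cycles. It is also at most the number whose removal makes the graph stratified. The classes $\Psi_k=\{\Pi:2^{\tau(\Pi)}\le k\}$ have the following properties (Theorem 6.3).

1. $\Psi_1$ contains all stratified knowledge bases and all those without even cycles.
2. $\Omega_k\subseteq\Psi_k$, so the hierarchy is exhaustive.
3. A member of $\Psi_k$ has at most $k$ stable models.
4. One deterministic algorithm lists them in time $(kl)^{O(1)}$, without being told $k$ or which atoms to remove.

The first three properties are easy consequences of known arguments. The fourth is our contribution. Our time bound is polynomial rather than linear in $k$, and the exact level of a knowledge base is NP-hard to compute. Running AAS in parallel retains the bound $O(lnk)$ on $\Omega_k$.

The algorithm does not need to find $O(\tau)$ atoms that suffice for the whole graph. It builds a nested decomposition that removes $O(\tau)$ atoms along each branch. Different branches can be combined cheaply because they have few stable models.

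$$* \; * \; *$$

Section 2 fixes terminology, and Section 3 computes stable models from a decomposition. Section 4 proves two structural theorems about even cycles, which Section 5 turns into an algorithm for finding separators. Section 6 builds the decomposition and establishes the hierarchy. Sections 7 and 8 discuss earlier work and open questions.

## 2. Preliminary Definitions

A *knowledge base* $\Pi$ is a finite set of propositional rules
$$C\longleftarrow A_1,\dots,A_i,\ not\ B_1,\dots,not\ B_j .$$
Given a set $m$ of atoms, delete the rules that negate an atom of $m$, and erase the remaining negative literals. Let $\Gamma(m)$ be the least model of the result. The set $m$ is a *stable model* if $\Gamma(m)=m$.

A *signed digraph* has positive and negative edges; loops and parallel edges are allowed. The *dependency graph* of $\Pi$ has, for each rule, positive edges from the $A$s to $C$ and negative edges from the $B$s to $C$.

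In a digraph, paths and cycles are directed and repeat no vertex, and a single vertex counts as a path. "Disjoint" means vertex-disjoint, and "component" means strongly connected component. A path or cycle is *even*, or has sign $+1$, if its number of negative edges is even, possibly zero. Otherwise it is *odd*, or has sign $-1$. A *linkage* from $I$ to $J$, where $|I|=|J|$, consists of $|I|$ disjoint paths from $I$ to $J$.

**Theorem 2.1** (Robertson, Seymour, & Thomas, 1999; McCuaig, 2004) *In polynomial time one can find an even cycle in a signed digraph or determine that there is none.*

The usual statement concerns cycles of even length. Subdividing the positive edges gives this one.

**Definition 2.2** *A component is* tame *if it has no negative edge or has no even cycle. A* backdoor *of $G$ is a vertex set $F$ such that all components of $G-F$ are tame. The least size of a backdoor is $\tau(G)$, and $\tau(\Pi)$ is this number for the dependency graph of $\Pi$.*

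A backdoor restricts to a backdoor of any subgraph. Hence, for disjoint vertex sets $U_1,\dots,U_s$,
$$\tau(G[U_1])+\dots+\tau(G[U_s])\le\tau(G).\tag{1}$$

**Example 2.3** Let $\Pi_j$ consist of $q\longleftarrow not\ a_1$, $\ a_1\longleftarrow not\ q$, and
$$a_{i+1}\longleftarrow a_i,\qquad a_i\longleftarrow not\ a_{i+1}\qquad(1\le i<j).$$
Its dependency graph is strongly connected, and its only even cycle passes through $q$ and $a_1$. Thus $\tau(\Pi_j)=1$. Making the graph stratified requires removing at least $\lfloor j/2\rfloor$ atoms.

**Definition 2.4** *A* plan *for $G$ consists of a vertex set $W$ and, recursively, a plan for each component of $G-W$ that is not tame. The recursion must be finite. The* height *of the plan is $|W|$ plus the largest height of a subplan, if there is one. Its* support *is the union of all its sets.*

The support of a plan is a backdoor, but it can be much larger than the height.

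## 3. An Algorithm That Depends on the Height of a Plan

For sets of atoms $U$ and $m$, form $\Pi[U,m]$ as follows. Keep the rules whose head is in $U$ and whose body literals over atoms outside $U$ are true in $m$. Then erase those literals.

If $m$ is stable for $\Pi$, then $m\cap U$ is stable for $\Pi[U,m]$. Indeed, it satisfies the new rules, and the derivations of its atoms remain valid when the steps for atoms outside $U$ are omitted.

The next lemma is essentially known (Lin & Zhao, 2004; Fichte, 2012).

**Lemma 3.1** *Suppose that no even cycle of the dependency graph contains a negative edge. Then $\Pi$ has at most one stable model, which can be found in polynomial time if it exists. In general, $\Pi$ has at most $2^{\tau(\Pi)}$ stable models.*

**Proof:** The operator $\Gamma$ reverses inclusion. Let $m_0$ be the least fixed point of $\Gamma^2$, and let $m_1=\Gamma(m_0)$. A stable model $m$ satisfies $m_0\subseteq m\subseteq m_1$. Put $D_0=m\setminus m_0$ and $D_1=m_1\setminus m$.

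For $a\in D_0$, consider a rule that first derives $a$ in $\Gamma(m)$. Since $a\notin\Gamma(m_1)$, its body has a negated atom in $D_1$ or a positive atom in $D_0$ that was derived earlier. For $a\in D_1$, consider a rule that first derives $a$ in $\Gamma(m_0)$. Since $a\notin\Gamma(m)$, the same holds with $D_0$ and $D_1$ interchanged.

If $D_0\ne\emptyset$, following these predecessors produces a cycle that passes between the two sets a positive even number of times. This is excluded, so $m_0$ is the only candidate.

For the general bound, take two stable models that agree on a smallest backdoor $F$. By the first part, they agree on each component of $G-F$ in turn, in topological order. □

---

LIST-STABLE

Input: A knowledge base $\Pi$, a signed digraph $G$ containing its dependency graph, and a plan for $G$ with top set $W$.
Output: The stable models of $\Pi$.

1. Let $U_1,\dots,U_s$ be the components of $G-W$ in topological order.
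2. For each $I\subseteq W$, do:
   - (a) Start with the list $\{I\}$.
   - (b) For $i=1,\dots,s$, replace each listed $m$ by the sets $m\cup m'$, where $m'$ is stable for $\Pi[U_i,m]$. Use Lemma 3.1 if $U_i$ is tame, and a recursive call otherwise.
   - (c) Output the listed sets that are stable for $\Pi$.

Figure 1: Algorithm LIST-STABLE

---

**Proposition 3.2** *Given a plan of height $h$ with $d$ levels of nesting, LIST-STABLE lists the stable models in time $2^{h+\tau(G)}d\,l^{O(1)}$, where $l$ bounds the sizes of $\Pi$ and $G$.*

**Proof:** The knowledge base $\Pi[U_i,m]$ depends only on the values of $m$ on $W\cup U_1\cup\dots\cup U_{i-1}$. So every stable model reaches step 2(c), and the output is correct.

We prove the time bound $2^{h+\tau(G)}d\,|V(G)|\,P(l)$, for a fixed polynomial $P$, by induction on $d$. By Lemma 3.1 and (1), the list has at most $2^{\tau(G)-\tau(G[U_i])}$ members when $U_i$ is reached. Over all $I$, the recursive calls for $U_i$ therefore cost at most $2^{h+\tau(G)}(d-1)|U_i|P(l)$. The remaining work costs at most $2^{|W|+\tau(G)}|V(G)|P(l)$. □

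It remains to construct a plan of height $O(\tau)$.

## 4. Two Theorems on Even Cycles

We use the standard translation into perfect matchings. Given a signed digraph $G$, form a bipartite graph $B$. It has vertices $v^+,v^-$ and an edge $e_v=v^+v^-$ for each vertex $v$ of $G$. It also has an edge $u^+v^-$ for each edge $uv$ of $G$. Let $M_0$ be the matching of all the edges $e_v$.

Label the edges that come from positive edges by $-1$, and all others by $+1$. The *sign* of a perfect matching is the sign of its permutation times the product of its labels. Its edges outside $M_0$ form disjoint cycles of $G$, and its sign is $(-1)^j$, where $j$ counts the even ones.

For a perfect matching $M$, let $B_M$ be $B$ with the edges of $M$ directed from $-$ to $+$ and the other edges from $+$ to $-$. Paths and cycles of $B_M$ alternate with respect to $M$.

### 4.1 Graphs without Even Cycles

A bipartite graph is *Pfaffian* if some $\pm1$ labeling gives all its perfect matchings the same sign. A *brace* is a bipartite graph in which every matching of size at most two extends to a perfect matching. An undirected cycle is *central* if deleting its vertices leaves a graph with a perfect matching. A *4-sum* glues two graphs along a 4-cycle that is central in their union, and may then delete edges of that cycle.

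**Theorem 4.1** (Robertson et al., 1999) *A brace is Pfaffian iff it is the Heawood graph or is obtained from planar braces by repeated 4-sums.*

We also need an elementary fact.

(Θ) *A Pfaffian graph has no three internally disjoint undirected paths of even length, with common ends, such that every two form a central cycle.*

Indeed, the labels of a central cycle of length $2j$ have product $(-1)^{j-1}$. The three products would multiply to $-1$, although each label occurs twice.

A *root path* of a rooted tree is a path in the tree starting at its root.

**Theorem 4.2** *Let $D$ be a strongly connected signed digraph without even cycles. Let $\mathcal K$ be a family of pairwise intersecting vertex sets, each inducing a strongly connected subgraph. There is a vertex $r$ such that every spanning out-tree rooted at $r$ has at most twelve root paths that together meet all members of $\mathcal K$.*

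**Proof:** We use induction on $|V(D)|$. We may assume that no twelve vertices meet all members.

*Reduction to a brace.* Suppose that $D-v$ is not strongly connected. The members avoiding $v$ lie in one of its components. Choose a different component $Q$ that is a source or a sink. Delete $Q$, and replace each path with interior in $Q$ and ends outside $Q$ by an edge of the same sign.

The new edges all enter $v$ or all leave $v$. A cycle uses at most one of them, so no even cycle is created. A member that meets $Q$ contains $v$, so the restricted members remain strongly connected and pairwise intersecting. Out-trees rooted outside $Q$ restrict to out-trees. Induction applies.

We may therefore assume that $D$ is strongly 2-connected, and discard loops and duplicate edges. Its graph $B$ is Pfaffian, and is a brace by the Hall-type criterion (Robertson et al., 1999, 3.1). It is too large to be the Heawood graph. We regard the members of $\mathcal K$ and the out-trees as living in $B_{M_0}$, replacing each $v$ by $v^-\to v^+$.

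*A planar piece.* Perform the 4-sums of Theorem 4.1 without deleting edges. The resulting spanning supergraph $B^*$ of $B$ is a brace by the same criterion, so it is Pfaffian by Theorem 4.1. Its 4-cycles are central, so by (Θ) it contains no $K_{2,3}$. Consequently no 4-cycle has vertices on both sides of a separation along another 4-cycle.

It follows, by induction over the sums, that $B^*$ has a tree decomposition whose bags induce planar graphs and in which adjacent bags meet in 4-cycles. Splitting bags along nonfacial 4-cycles, we may assume that every 4-cycle of a bag bounds a face of it.

The members of $\mathcal K$ are connected and pairwise intersect, so some bag $P$ meets them all. For a 4-cycle $C$ of $P$, let $Q_C$ consist of the vertices outside $P$ in the branches attached at $C$. No member lies within $C\cup Q_C$, since then $C$ would meet every member.

A *diagonal* of $C$ is a directed path between opposite vertices of $C$ with interior in $Q_C$. Call $C$ *closed* if $M_0$ matches all four of its vertices into $Q_C$.

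We claim that if $C$ has two disjoint diagonals $R,R'$, then it is closed. These diagonals match one vertex of $C$ from each color class into $Q_C$. Since $B^*-C$ has a perfect matching, so do $B^*[Q_C]$ and $B^*-C-Q_C$. Thus $M_0$ matches either both or neither of the other two vertices into $Q_C$.

If it matches neither, then $M_0$ matches $Q_C-R-R'$ perfectly, so $B^*-R-R'$ has a perfect matching. The path $R'$ with either end removed also has a perfect matching. Now $R$ and the two halves of $C$ between its ends contradict (Θ). This proves the claim.

*A planar tree.* Choose $r$ with $r^-\in P$, and fix an out-tree rooted at $r^-$. Form a planar graph $P'$ by placing a new vertex $f_C$, adjacent to all of $C$, in the face of each 4-cycle $C$. We construct a rooted spanning tree of $P'$.

For $z\in P$ other than $r^-$, let $y$ be its nearest proper ancestor in $P$. If $y$ is adjacent to $z$, make it the parent of $z$. Otherwise the tree path from $y$ to $z$ is a diagonal of some $C$. If a neighbor of $z$ on $C$ is an ancestor of $z$, make that neighbor the parent. If not, use the path $y,f_C,z$. Finally, attach the unused vertices $f_C$ as leaves.

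No $f_C$ is used twice. Two diagonals of $C$ in the out-tree are disjoint, so $C$ would be closed. Let the diagonal between the $+$ vertices run from $y$ to $z$. The parent of $y$ in the out-tree lies in $Q_C$, so its nearest proper ancestor in $P$ is a $-$ vertex of $C$. This diagonal therefore does not use $f_C$.

*Meeting the members.* For $K\in\mathcal K$, let $K'$ consist of $K\cap P$ and those $f_C$ for which $K$ contains a diagonal of $C$ and no third vertex of $C$. Then $K'$ is connected in $P'$.

A member meeting $Q_C$ contains at least two vertices of $C$, because every vertex of $B_{M_0}$ has indegree or outdegree one. Hence any two sets $K'$ intersect or are adjacent.

A planar graph with a rooted spanning tree has a tree decomposition whose bags are unions of three root paths: triangulate, and take the root paths to the corners of each face (Robertson & Seymour, 1984). So three root paths in $P'$ meet every $K'$. Replace each by the original root path with the same end or, if it ends at $f_C$, by the four original root paths to $C$.

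These paths contain every vertex of $P$ on the three paths, and they also meet $K$ if $K'$ contains a final vertex $f_C$. Suppose that $K'$ contains an interior vertex $f_C$. Then $K$ and one of the original root paths each contain a diagonal of $C$. If these were disjoint, $C$ would be closed. Edges would then enter $C\cup Q_C$ only at $-$ vertices and leave it only at $+$ vertices. So $K$ would contain vertices of both colors on $C$, contrary to $f_C\in K'$. □

### 4.2 Vertices That Lie on Every Even Cycle

We next show that the vertices common to all even cycles cannot be well connected to one another.

A *wall of order $q$* consists of disjoint cycles $Y_1,\dots,Y_q$ and $2q$ disjoint paths between $Y_1$ and $Y_q$, called *rows*. Each row meets each cycle in a path, and the rows occur in the same cyclic order on all cycles. Alternate rows visit the cycles in increasing and in decreasing order.

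**Theorem 4.3** (Kawarabayashi & Kreutzer, 2015; for walls, see Kawarabayashi et al., 2020) *For every $q$ there is a number $f$ with the following property. If a digraph has a family of pairwise intersecting cycles that cannot all be met by $f$ vertices, then it contains a wall of order $q$.*

For an edge set $T$, a *$T$-cycle* is a cycle using an edge of $T$.

**Lemma 4.4** *There is a constant $c_0$ such that, if every $T$-cycle of a digraph $D$ meets every cycle of $D$, then at most $c_0$ vertices meet all $T$-cycles.*

**Proof:** Take $c_0\ge4$ from Theorem 4.3 with $q=11$, and suppose that the conclusion fails. Then $D$ contains a wall of order 11. A wall vertex has *level* $i$ if it lies on $Y_i$, or on a row strictly between $Y_i$ and $Y_{i+1}$.

Each $T$-cycle contains a path through a $T$-edge with its ends in the wall and its interior outside. Closing this path within the wall gives a $T$-cycle, which must meet every $Y_i$. So one end has level 1 and the other has level at least 10. Call the $T$-cycle *descending* if it contains such a path ending at level 1. After reversing the numbering if necessary, no two vertices meet all descending cycles.

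Choose three increasing rows. Let $K$ consist of $Y_4,\dots,Y_8$ and the parts of these rows between them. The vertices just before and just after $K$ on the three rows are *entrances* and *exits*. Form $D'$ from $D-V(K)$ by adding a source $s$ joined to the exits and a sink $t$ joined from the entrances.

We claim that, for any set $X$ of at most two vertices of $D$, there is an $s$–$t$ walk in $D'-X$ through a $T$-edge. Choose a descending cycle $Z$, one of the three rows, a cycle $Y_a$ with $a\ge9$, and a cycle $Y_b$ with $b\le3$, all avoiding $X$. Extend the descending path of $Z$ backward along $Z$ until it meets $Y_a$, and forward until it meets $Y_b$.

If the backward extension met $K$, closing it through the wall would give a $T$-cycle missing $Y_a$. Similarly, the forward extension avoids $K$. The chosen row and the cycles $Y_a,Y_b$ complete the required walk.

Fix a $T$-edge $xy$ on such a walk. It lies on no cycle of $D'$. Let $R$ be the set of vertices that reach $x$ in $D'$. Then $y\notin R$, and no edge enters $R$. Let $d$ be the first vertex other than $s$ common to all $s$–$x$ paths. Let $d'$ be the last vertex other than $t$ common to all $y$–$t$ paths. By the claim, some $s$–$t$ path avoids $d$ and $d'$. Let it leave $R$ by the edge $x'y'$.

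There are paths from $s$ to $x$ and to $x'$ that share only $s$. Otherwise, by Menger's theorem, a vertex $z\ne s$ would meet all paths from $s$ to $\{x,x'\}$. Every path from $s$ to $z$, and hence to $x'$, would then contain $d$. These two paths lie in $R$. Symmetrically, there are paths outside $R$ from $y$ and from $y'$ that share only $t$. We obtain two disjoint paths from exits to entrances, one of them through $xy$.

Inside $K$, any two entrances can be joined disjointly to any two exits in either pairing. To see this, move two tokens along the three rows. At each cycle, the token just behind the free row may move to that row. Repeating this move runs through all six placements, so five cycles suffice.

Closing the two paths separately now gives a $T$-cycle disjoint from another cycle, a contradiction. □

For the rest of this section, $G$ has an even cycle, and $S$ is a set of vertices each of which lies on every even cycle. Call a perfect matching of $B$ *wrong* if its sign is $-1$. Wrong matchings exist, and none contains an edge $e_v$ with $v\in S$. We identify subsets of $S$ with the corresponding sets of edges $e_v$.

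Give the edges of $B_M$ signs by using their labels, negated on $M$. A cycle $Z$ of $B_M$ is then even exactly when $M\triangle Z$ and $M$ have opposite signs. So the following hold for every wrong $M$.

- (A) If $Z$ is an odd cycle of $B_M$, then $M\triangle Z$ is wrong.
- (B) Every $S$-cycle of $B_M$ is even and meets every even cycle.

For (B), a failure would let us switch along one or two cycles and obtain a wrong matching containing an $S$-edge.

Call $T\subseteq S$ *free* if each $T$-edge belongs to a perfect matching containing no other $T$-edge. Equivalently, for any wrong $M$, each $T$-edge lies on a cycle of $B_M$ with no other $T$-edge.

**Lemma 4.5** *If $T$ is free and $M$ is wrong, there are signs $\sigma_v$, $v\in T$, such that every path of $B_M$ from $u^-$ to $v^+$, with $u,v\in T$ and using no $T$-edge, has sign $\sigma_u\sigma_v$.*

**Proof:** Give each edge outside $T$ a weight that has the sign of the edge and absolute value in $(0,1/|E(B)|)$. Let $A$ be the weighted adjacency matrix of these edges. Then $\det(I-A)>0$. Let $P_{uv}$ be the $(u^-,v^+)$ entry of $(I-A)^{-1}$, which is the total weight of the corresponding walks.

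Give $e_v$, for $v\in T$, a variable weight $z_v$. Including these edges multiplies the determinant by $\det(I-\mathrm{diag}(z)P)$. The determinant is also the sum, over collections of disjoint cycles, of the product of their negated weights. By (B), a collection using a $T$-edge contains exactly one even cycle, so its term is negative. Comparing coefficients gives
$$(-1)^{|J|}\det P[J]\le0\qquad(\emptyset\ne J\subseteq T).$$
Freeness gives $P_{vv}>0$. The case $|J|=2$ gives $P_{uv}P_{vu}\ge P_{uu}P_{vv}>0$. The case $|J|=3$ then gives
$$P_{uv}P_{vw}P_{wu}+P_{uw}P_{wv}P_{vu}\ge2P_{uu}P_{vv}P_{ww}>0 .$$
The two summands have a positive product, so both are positive.

Fix $r\in T$, and let $\sigma_v$ be the sign of $P_{rv}$. Then $P_{uv}$ has sign $\sigma_u\sigma_v$. No entry vanishes for any permitted weights, so by continuity these signs do not depend on the weights. Now let the weights off the given path tend to zero. □

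For disjoint $I,J\subseteq S$ of equal size, an *$(I,J)$-matching* is a perfect matching $N$ of $B-I^--J^+$. The difference $N\triangle M$ consists of cycles and a linkage from $I^-$ to $J^+$ in $B_M$. Write $\pi(N,M):I\to J$ for the bijection given by this linkage. Conversely, every such linkage in $B_M$ gives an $(I,J)$-matching. Taking $M=M_0$, so does every linkage from $I$ to $J$ in $G$.

**Lemma 4.6** *Let $I\cup J$ be free, $N$ an $(I,J)$-matching, $M$ wrong, and $Y$ an odd cycle of $B_M$. Then $\pi(N,M\triangle Y)=\pi(N,M)$.*

**Proof:** We use induction on the number of vertices of $Y$ not covered by $N\cap E(Y)$. If $Y$ meets at most one path of the linkage, the other paths are unchanged and the result follows. Suppose that it meets two paths $p,p'$. Neither these paths nor $Y$ use an edge of $I\cup J$.

A *chord* is a subpath of $p$ or $p'$ with ends $a,b$ on $Y$ and no other vertex or edge on $Y$. Its first and last edges belong to $N$. Suppose that a chord from $a$ to $b$ forms an odd cycle $Y_1$ with the segment $Y[b,a]$. Switch along $Y_1$, and then along the cycle $Y_2$ formed by the reversed chord and $Y[a,b]$. The result is $M\triangle Y$, so $Y_2$ is odd in $B_{M\triangle Y_1}$. Both cycles have a smaller induction parameter, and we are done.

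It remains to rule out the case in which every chord forms an even cycle. Call the first vertices of $p,p'$ on $Y$ *entrances*, and their last vertices on $Y$ *exits*. By Lemma 4.5, the signs of the four segments of $Y$ from an entrance to an exit multiply to $+1$. If entrances and exits alternated around $Y$, this product would be the sign of $Y$. So they do not alternate.

Choose a segment $Y[x,y]$ that starts at an entrance, passes the other entrance and then an exit, and ends at the other exit. Call its vertices *live* and the other vertices of $Y$ *dead*. Order $Y$ linearly, ending at $y$.

Negating all signs at a vertex preserves the signs of cycles, and changes all paths with given ends by the same factor. We may thus assume that the edge leaving $y$ is the only negative edge of $Y$. Forward chords are then odd and backward chords are even. By Lemma 4.5, every $x$–$y$ path made of chords and edges of $Y$ is even.

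Take an edge of $Y$ between the second entrance and the first exit. One of $p,p'$ avoids it. That path has consecutive live vertices $a,b$, with $a$ before this edge and $b$ after it. Between $a$ and $b$, it either is a single forward chord, or consists of a backward chord, a portion visiting only dead vertices of $Y$, and a forward chord.

In the second case, replace the forward chords of the middle portion by segments of $Y$, and extract a path from the resulting walk. In both cases we obtain an odd $a$–$b$ path with no live interior vertex. Adding $Y[x,a]$ and $Y[b,y]$ gives an odd $x$–$y$ path, a contradiction. □

**Theorem 4.7** *There is a constant $n_0$ with the following property. Suppose that $G$ has an even cycle and that every vertex of $S$ lies on every even cycle. Suppose also that, for all disjoint $I,J\subseteq S$ of equal size, $G$ has at least $|I|/3$ disjoint paths from $I$ to $J$. Then $|S|<n_0$.*

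**Proof:** Suppose that $S$ is sufficiently large. Order it, and fix a wrong $M$. Put $q=4c_0+1$, $h=4q$, and $r=3h^2$. Call a linkage *monotone* if its bijection preserves or reverses the order. We begin with a Ramsey argument of Reed et al. (1996).

Consider the lower and upper halves of a $2r$-subset of $S$. In either direction, they are joined by $h^2$ disjoint paths in $G$, and hence in $B_M$. By the Erdős–Szekeres theorem, $h$ of the latter paths form a monotone linkage. Color the subset by the positions of the ends of these two linkages.

Take a large homogeneous set. Within it, choose a set $\Sigma$ of $2h$ elements with at least $2r$ elements before, between, and after them. Let $I,J\subseteq\Sigma$ have the same size, at most $h$, with all of $I$ before all of $J$. Extending $I\cup J$ so that it occupies the prescribed positions shows that $B_M$ has monotone linkages from $I^-$ to $J^+$ and from $J^-$ to $I^+$.

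The composition of the two bijections is the identity or the reversal of $I$. Each of its orbits gives a closed walk consisting of linkage paths and edges $e_v$.

Let $T$ be the first $2q$ elements of $\Sigma$. Apply the preceding observation to the two halves of $\Sigma$. Each $T$-edge lies on a closed walk with no other $T$-edge, so $T$ is free.

Now apply it to the two halves $I,J$ of $T$. We get an $(I,J)$-matching $N_1$ and a $(J,I)$-matching $N_2$ with monotone bijections. Among all such triples $(M,N_1,N_2)$, with $M$ wrong, choose one minimizing $|M\cup N_1\cup N_2|$.

The union of its two linkages contains no odd cycle $Y$. Such a cycle would have a vertex on both linkages. The $M$-edge at this vertex would belong to $Y$ and to neither $N_1$ nor $N_2$. Replacing $M$ by $M\triangle Y$ would shrink the union, while keeping $M$ wrong by (A) and preserving both bijections by Lemma 4.6.

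Let $D$ consist of the two linkages and the $T$-edges. By (B), all cycles of $D$ are even, and every $T$-cycle meets all of them. But the orbits give at least $q/2$ $T$-cycles, with each vertex on at most two. Meeting these requires at least $q/4>c_0$ vertices, contrary to Lemma 4.4. □

## 5. An Algorithm for Finding Separators

From now on, weights are nonnegative rationals on vertices. The weight of a set or subgraph is the sum over its vertices.

### 5.1 Shortening an Even Cycle

Fix the constants
$$t=4000n_0,\qquad g=3^t,\qquad\eta=\frac1{gt},\qquad\Delta=\frac\eta{24},\qquad\gamma=\frac\Delta{5t}.$$

**Lemma 5.1** *Let $w$ give each vertex weight at most $\gamma$, and let $C$ be an even cycle with $1/2\le w(C)<1$. In polynomial time we can find one of the following.*

1. *An even cycle of weight less than $1/2$, each of whose vertices lies on $C$ or on a path of weight at most $1/8$ with both ends on $C$.*
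2. *Weights $x$ of total at most $1$, and sets $Q,Q'\subseteq V(C)$ with $w(Q),w(Q')\ge\gamma$, such that every path from $Q$ to $Q'$ has $(w+x)$-weight at least $\gamma$.*

**Proof:** Cut $C$ into $gt$ consecutive *sections*, each of weight between $\eta/4$ and $2\eta$. Call their first vertices *pins*, and partition the pins into $g$ groups of size $t$. Fix one group $R$. We seek linkages in both directions between $R$ and each other group, and between all disjoint subsets of $R$ of equal size. There are at most $3g$ requests.

*Finding the linkages.* For a request $(I,J)$ with $|I|=s$, maximize $\sum_P(\Delta-w(P))$ over families of disjoint $I$–$J$ paths. This is a minimum-cost flow problem. If the optimal family found has $s$ paths, each has weight at most $\Delta$, and the request succeeds.

Otherwise the optimum is at most $(s-1)\Delta$. Flow integrality and duality give weights $x$ of total at most $(s-1)\Delta$ such that every $I$–$J$ path has $(w+x)$-weight at least $\Delta$.

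Take subpaths of $C$, each of $w$-weight between $\gamma$ and $2\gamma$, starting at the pins of $I$ and ending at the pins of $J$, respectively. These $2s$ subpaths are disjoint. By averaging, some $Q$ of the first kind and $Q'$ of the second satisfy $x(Q)+x(Q')\le\Delta-\Delta/s$. Every $Q$–$Q'$ path then has $(w+x)$-weight at least $\Delta/s-4\gamma\ge\gamma$. This is outcome 2.

Assume that all requests succeed, and let $H$ be the union of the linkages. Then $w(H)\le3gt\Delta=1/8$.

*Keeping the rest of $C$ accessible.* An *ear* is a maximal subpath of $C$ disjoint from $H$. It lies within one section. Its *tail* is the preceding vertex of $C$. Assign each ear to one linkage path containing its tail.

Process these paths one by one. On each, scan its ears in the order of their tails, skipping ears in sections already marked. Collect the scanned ears into a *block*. When the block reaches weight $32\eta$, mark the section of its last ear and start a new block. Each block has weight at most $34\eta$. At most $1/(32\eta)$ sections are marked, and their total weight is at most $1/16$.

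Give each block a *route* from $R$ through the tails of its ears. For the first block on a path, go from $R$ to the path's initial pin by the requested linkage, and then follow the path. For a later block, go from $R$ to the pin of the section marked by the preceding block. Follow that section to the tail of the ear that caused the marking, and then follow the path. In both cases, stop at the last tail of the block. If the pin is in $R$, the initial linkage is omitted.

A given vertex lies on the initial linkage paths of at most $2g$ routes. It lies on the marked section of at most one route, and on the final portions of at most $6g$ routes. So it lies on at most $9g$ routes.

Let $X$ have fewer than $n_0$ vertices. The ears that meet $X$, together with the blocks whose routes meet $X$, have weight at most
$$2\eta n_0+9g\,n_0\cdot34\eta<1/8.\tag{2}$$

Repeat this construction independently with all directions reversed. Let $F$ consist of $V(H)$ and all sections marked in either construction. Then $w(F)\le1/4$, and $F$ contains all routes.

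*Extracting the cycle.* Starting from $C\cup H$, delete vertices outside $F$ as long as an even cycle remains, using Theorem 2.1. Let $G'$ be the result, and put $S=V(G')\setminus F$. Every vertex of $S$ lies on every even cycle of $G'$. If $w(S)<1/4$, any even cycle of $G'$ gives outcome 1.

Suppose that $w(S)\ge1/4$. An ear meeting $S$ is entirely present in $G'$, since its vertices have indegree and outdegree one in $C\cup H$. It also belongs to a block in both constructions. By (2), fewer than $n_0$ vertices cut off less than $1/8$ of weight in $S$ from $R$, in either direction.

We build $S_0\subseteq S$ greedily, so that $G'$ has $|S_0|$ disjoint paths from $R$ to $S_0$ and $|S_0|$ disjoint paths from $S_0$ to $R$. In each direction, the sets that can be so linked form a matroid. The closure of $S_0$ has rank $|S_0|$, so by Menger's theorem it is cut off from $R$ by $|S_0|$ vertices. While $|S_0|<n_0$, the two closures therefore do not cover $S$, and we can add a vertex.

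We reach $|S_0|=n_0$. For disjoint $I,J\subseteq S_0$ of equal size, combine the paths from $I$ to $R$, a requested linkage between subsets of $R$, and the paths from $R$ to $J$. This gives $|I|$ walks from $I$ to $J$, with each vertex on at most three. Menger's theorem gives at least $|I|/3$ disjoint paths, contrary to Theorem 4.7. □

### 5.2 Distances in a Linked Set

Put $\delta=1/144$, $\rho=\gamma/3$, $\varepsilon=\rho/24$, and $c=600/\gamma^2$. Fix an integer $p\ge1$, and let $L=cp$.

Fix a nonempty set $W$ of vertices, called *terminals*. A subset of $W$ is *large* if it has at least $\delta|W|$ elements. We call $W$ *linked* if there are $L$ disjoint paths from any large subset to any large subset.

If $W$ is linked and $|X|<L$, then $G-X$ has a component with more than $(1-2\delta)|W|$ terminals, which we denote by $\mathrm{big}(X)$. To see this, order the components topologically, and take the shortest prefix containing a large set. Such a prefix exists because $W\cap X$ is not large. The terminals outside this prefix cannot form a large set, so its last component is as required.

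Given $X$ and weights $y$, let $\mathrm{dist}(u,v)$ be the least weight of a $u$–$v$ path in $G-X$. Let $\mathrm{out}(v)$ be the least distance within which $v$ reaches at least half of $W$. Let $\mathrm{in}(v)$ be the least distance within which at least half of $W$ reaches $v$. These values may be infinite.

The next two lemmas make the following assumption.

(H) *$W$ is linked, and there is a set $S$ of at most $p$ vertices such that $\mathrm{big}(S)$ has no even cycle.*

**Lemma 5.2** *Assume (H). Let $|X|+p\le L/2$, and let $y$ have total at most $\varepsilon L/2$. Then all but at most $2\delta|W|$ terminals satisfy $\mathrm{out}(v),\mathrm{in}(v)\le12\varepsilon$. Moreover, for all $u,v\notin X$,*
$$\mathrm{dist}(u,v)\le\mathrm{out}(u)+\mathrm{in}(v)+12\varepsilon .$$

**Proof:** Between any two large sets, at least $L/2$ disjoint paths avoid $X\cup S$. One of them is *light*, meaning that its weight is at most $\varepsilon$.

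Let $D=\mathrm{big}(X\cup S)$, which has no even cycle. Apply Theorem 4.2 to the strongly connected subsets of $D$ containing more than half of $W$. Take a shortest-path tree from the resulting root, and let $d(v)$ be the distance from the root in $D$.

Choose the least $\alpha$ such that the terminals of $D$ with $d\le\alpha$ form a large set. By the existence of light paths, those with $d>\alpha+\varepsilon$ do not form a large set. So more than $(1-4\delta)|W|$ terminals lie in $D$ and have $d\in[\alpha,\alpha+\varepsilon]$. Call these *typical*.

Delete the twelve root paths from $D$. No remaining component contains more than half of $W$. Order the components topologically, put the deleted vertices last, and cut after the shortest prefix with at least $|W|/5$ typical terminals. This gives sets $A,A'$ of typical terminals, each of size at least $|W|/5$, such that every $A$–$A'$ path in $D$ meets a deleted root path.

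Greedily choose at least $|W|/6$ light $A$–$A'$ paths in $D$ with distinct starts and distinct ends. At least $|W|/72$ of them meet the same root path. Choose one meeting point on each. Because the ends are typical, these points have $d\in[\alpha-\varepsilon,\alpha+2\varepsilon]$.

Let $z$ be a median meeting point along the root path. A large set of terminals reaches $z$ within distance $5\varepsilon$, and $z$ reaches a large set within $5\varepsilon$. Using light paths once more, fewer than $\delta|W|$ terminals have distance more than $6\varepsilon$ to $z$. The same holds for distance from $z$. Both assertions follow by routing through $z$. □

An even cycle of $G-X$ is *short for $(X,w)$* if its weight is less than $1/2$ and one of its vertices has $\mathrm{out},\mathrm{in}<1/4$, measured with $w$. Such a cycle lies in $\mathrm{big}(X)$.

---

ROUND$(X,w)$

Input: A vertex set $X$ and weights $w$ of total $T$.
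Output: A set $Y\supseteq X$ such that $\mathrm{big}(Y)$ has no even cycle, or a short cycle for $(X,w)$.

1. If $T<1/4$, return an even cycle of $\mathrm{big}(X)$ if there is one, and return $X$ otherwise.
2. Add to $X$ all vertices of weight greater than $\gamma$. Set $y:=w$.
3. Repeat:
   - (a) Compute $\mathrm{out}$ and $\mathrm{in}$ for $(X,y)$. Obtain $X'$ from $X$ by adding each $v$ with $\mathrm{out}(v)-y(v)\le\theta<\mathrm{out}(v)$ or $\mathrm{in}(v)-y(v)\le\theta<\mathrm{in}(v)$. Choose $\theta\in[\rho/2,\rho]$ to minimize $|X'|$.
   - (b) Call ROUND$(X',w/2)$. If it returns a set, return that set. Otherwise let $C$ be the returned cycle.
   - (c) If $w(C)<1/2$, return $C$.
   - (d) Apply Lemma 5.1 to $G-X$, $w$, and $C$. In outcome 1, return the new cycle. In outcome 2, set $y:=y+x$.

Figure 2: Procedure ROUND

---

**Lemma 5.3** *Assume (H), and let $w$ have total $2p$. In time $2^{O(p)}$ times a polynomial in the input size, ROUND$(\emptyset,w)$ returns either a short cycle or a set $Y$ with $|Y|<L$ such that $\mathrm{big}(Y)$ has no even cycle.*

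**Proof:** We show, by induction along the execution, that a call with total weight $T$ updates $y$ at most $T/\gamma$ times. Even after one further update, the total of $y$ would be at most $T+T/\gamma+1\le2T/\gamma$.

Averaging over $\theta$ shows that step 3(a) adds at most $4y(V)/\rho$ vertices. Together with step 2, this is at most $25T/\gamma^2$. Since $T$ is halved at each recursive call, all sets $X,X'$ have size at most $100p/\gamma^2$. Also $y(V)\le4p/\gamma\le\varepsilon L/2$. So Lemma 5.2 applies throughout.

Call a vertex *near* if $\mathrm{out},\mathrm{in}\le\rho$ for $(X,y)$. For an edge $uv$, we have $\mathrm{out}(u)\le y(u)+\mathrm{out}(v)$. Thus $X'$ meets every path from $\{\mathrm{out}>\theta\}$ to $\{\mathrm{out}\le\theta\}$, and symmetrically for $\mathrm{in}$. By Lemma 5.2, $\mathrm{big}(X')$ contains a terminal with both values at most $12\varepsilon=\rho/2$. Hence all vertices of $\mathrm{big}(X')$ are near.

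The cycle $C$ in step 3(b) therefore consists of near vertices, and $w(C)<1$. Since $w\le y$ and $\rho+1/8<1/4$, the cycles returned in steps 3(c) and 3(d) are short. So is a cycle returned in step 1.

After an update of $y$, all distances from $Q$ to $Q'$ are at least $\gamma$. By Lemma 5.2, distances between near vertices are at most $2\rho+12\varepsilon<\gamma$. So one of $Q,Q'$ has entirely ceased to be near. The set of near vertices only shrinks, and each update removes $w$-weight at least $\gamma$ from it. This proves the bound on the updates.

The recursion has depth $O(\log(2p))$ and branching $O(p)$, so there are $2^{O(p)}$ calls. □

### 5.3 The Separator

**Theorem 5.4** *Given $G$, $W$, and $p\ge1$, an algorithm running in time $2^{O(p+|W|)}$ times a polynomial either correctly reports $\tau(G)>p$, or finds a set $Y$ with $|Y|\le cp$ such that every component of $G-Y$ is tame or contains at most $(1-\delta)|W|$ terminals.*

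**Proof:** Test whether $W$ is linked, using at most $4^{|W|}$ flow computations. If it is not, fewer than $L$ vertices meet all paths from some large set to another. After their deletion, each component misses one of these sets, and we are done.

Assume that $W$ is linked. It suffices to find $Y$ with $|Y|<L$ and $\mathrm{big}(Y)$ tame. Suppose that $S$ is a backdoor of size at most $p$. We try all subsets of $W$ as $W_0=W\cap\mathrm{big}(S)$, and both of the following cases.

**Case 1: $\mathrm{big}(S)$ has no negative edge.** Take two copies of $G$. For each negative edge $uv$, also join the first copy of $u$ to the second copy of $v$. The copies of $S$ meet all paths from the first copy of $W_0$ to the second. Compute a minimum vertex cut for these paths, and project it to a set $Y$ in $G$. Then $|Y|\le2p$. The component $\mathrm{big}(Y)$ meets $W_0$, so it has no negative edge.

**Case 2: $\mathrm{big}(S)$ has no even cycle.** Now (H) holds. We use iterative reweighting (Clarkson, 1995). Start with $\mu(v)=1$ for each of the $n$ vertices, and call ROUND$(\emptyset,w)$ with $w=2p\mu/\mu(V)$. If it returns a set, we are done.

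Otherwise it returns a short cycle. Since $|W_0|>|W|/2$, there are paths of weight less than $1/4$ from $W_0$ to the cycle and from the cycle to $W_0$. Let $Z$ be the union of the cycle and these paths. Then $\mu(Z)<\mu(V)/(2p)$. Also $Z$ meets $S$, since otherwise the cycle would lie in $\mathrm{big}(S)$. Double $\mu$ on $Z$ and repeat.

After $j$ repetitions, some vertex of $S$ has been doubled at least $j/p$ times. Thus
$$2^{j/p}\le\mu(V)\le n\,e^{j/(2p)},$$
which gives $j\le6p\ln n$.

We abandon any attempt that exceeds these bounds or those in the proof of Lemma 5.3, and verify each candidate $Y$ by Theorem 2.1. If all attempts fail, then $\tau(G)>p$. □

## 6. A Hierarchy of Tractable Subsets Based on Even Cycles

Put $\kappa=2c/\delta$. Algorithm MAKE-PLAN (Figure 3) looks for at most $\kappa p$ vertices whose removal allows it to recurse with parameter $\lfloor p/2\rfloor$. It is guided by a backdoor $F$, which may be much larger than $p$.

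To *test* a set $X$ means the following. If $G-X$ has more than $p$ components that are not tame, the current call fails. Otherwise, call MAKE-PLAN$(G[U],\lfloor p/2\rfloor,F\cap U)$ for each such component $U$. If all these calls succeed, the current call returns the plan formed by $X$ and their results. If one fails, denote its component by $U(X)$ and continue.

---

MAKE-PLAN$(G,p,F)$

Input: A signed digraph $G$, an integer $p\ge0$, and a backdoor $F$.
Output: A plan for $G$, or failure.

1. If all components of $G$ are tame, return the plan with $W=\emptyset$. Otherwise, if $p=0$, fail.
2. Set $W:=\emptyset$. Repeat $2|F|+1$ times:
   - (a) Test $W$.
   - (b) If $|W|<\kappa p$, add a vertex of $F\cap U(W)$ to $W$.
   - (c) Otherwise, apply Theorem 5.4 to $(G,W,p)$, and fail if it reports $\tau(G)>p$. Test the resulting set $Y$, and set $W:=Y\cup(W\cap U(Y))$.
3. Fail.

Figure 3: Algorithm MAKE-PLAN

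---

**Proposition 6.1** *Given only $G$ and $p$, we can, in time $2^{O(p)}$ times a polynomial, either correctly report $\tau(G)>p$ or find a plan of height at most $2\kappa p$ with $O(\log(p+2))$ levels of nesting.*

**Proof:** We first analyze MAKE-PLAN. Step 2(b) is possible because $F$ meets every component that is not tame. Step 2(c) produces a set of size at most $cp+(1-\delta)\kappa p<\kappa p$. So all tested sets have size at most $\kappa p$, and step 2(c) is never used in two consecutive rounds.

Every returned plan therefore has height at most $\kappa(p+p/2+\cdots)=2\kappa p$. The size of its support obeys $s(p)\le\kappa p+p\,s(\lfloor p/2\rfloor)$, which gives $s(p)=2^{O(\log^2(p+2))}$.

We show by induction on $p$ that the algorithm succeeds when $\tau(G)\le p$. By (1), no test finds more than $p$ components that are not tame. By induction, every component $U(X)$ has $\tau>\lfloor p/2\rfloor$. By (1) again, any two such components intersect.

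Consequently, after step 2(b) adds $v$, the new $U(W)$ is contained in the old one and omits $v$. After step 2(c), the new $U(W)$ avoids $Y$ and meets $U(Y)$, so it lies in $U(Y)$. It then avoids the whole of the old $W$, so it lies in the old $U(W)$. Thus the nonempty set $F\cap U(W)$ shrinks at least once in every two rounds, and a plan is returned before the loop ends.

On every input, each call makes $O(p(|F|+1))$ recursive calls, and the recursion has depth $O(\log(p+2))$. The running time is therefore
$$2^{O(p)}(|F|+2)^{O(\log(p+2))}$$
times a polynomial.

We supply $F$ by iterative compression (Reed, Smith, & Vetta, 2004). Insert the vertices of $G$ one at a time. The new vertex and the support of the previous plan form a backdoor of the current induced subgraph, of size at most $s(p)+1$. Use it to compute the next plan. A failure implies $\tau(G)>p$. Since $2^{O(\log^3(p+2))}=O(2^p)$, the time bound follows. □

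**Definition 6.2** *For $k\ge1$, the class $\Psi_k$ consists of the knowledge bases $\Pi$ with $2^{\tau(\Pi)}\le k$.*

**Theorem 6.3** *The class $\Psi_1$ contains all stratified knowledge bases and all knowledge bases without even cycles, and $\Omega_k\subseteq\Psi_k$ for every $k$. A member of $\Psi_k$ has at most $k$ stable models. There is a deterministic algorithm that, given only a propositional knowledge base $\Pi$ of length $l$, lists its stable models in time*
$$2^{O(\tau(\Pi))}\,l^{O(1)}.$$
*On $\Psi_k$, this is $(kl)^{O(1)}$, with an absolute constant in the exponent.*

**Proof:** The assertion about $\Psi_1$ follows from the definition of a tame component. The bound on the number of models is Lemma 3.1.

For a component $U$ of the dependency graph, let $a_U$ count the atoms of $U$ that are negated in rules with head in $U$. Let $b_U$ count the rules with head in $U$ that negate an atom of $U$. Ben-Eliyahu's index is a product of positive integers to which every $U$ contributes a factor of at least $2^{\min(a_U,b_U)}$. Deleting either the $a_U$ atoms or the heads of the $b_U$ rules removes all negative edges inside $U$. Hence $\tau\le\sum_U\min(a_U,b_U)$, and $\Omega_k\subseteq\Psi_k$.

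For the algorithm, apply Proposition 6.1 with $p=0,1,2,\dots$ until it returns a plan. This happens for some $p\le\tau(\Pi)$. Then run LIST-STABLE, and apply Proposition 3.2. □

The dependence on $\tau$ is optimal for listing, up to the constant in the exponent. Indeed, $j$ disjoint copies of $\{a\longleftarrow not\ b,\ b\longleftarrow not\ a\}$ have $\tau=j$ and $2^j$ stable models.

**Example 6.4** For every $j$, the knowledge base $\Pi_j$ of Example 2.3 belongs to $\Psi_2$. Its index in Ben-Eliyahu's hierarchy is $2^{j+1}$.

**Proposition 6.5** *Computing $\tau(\Pi)$ is NP-hard. For each fixed $k$, membership in $\Psi_k$ is decidable in polynomial time. Given $\Pi$ and $k$, we can in time $(kl)^{O(1)}$ either list all stable models or correctly report $\Pi\notin\Psi_k$.*

**Proof:** For each edge $uv$ of a digraph, write the rules $v\longleftarrow u$ and $v\longleftarrow not\ u$. The backdoors are then exactly the feedback vertex sets, which proves hardness. For fixed $k$, test all sets of at most $\log_2k$ atoms by Theorem 2.1. For the last assertion, stop the algorithm of Theorem 6.3 when it exceeds its time bound for $\Psi_k$. □

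## 7. Related Work

The bottom-up evaluation in Section 3 follows Ben-Eliyahu (1996) and the splitting method of Lifschitz and Turner (1994). Gottlob, Scarcello, and Sideri (2002) introduced feedback sets as parameters for stable models. Fichte and Szeider (2015) developed the general theory of backdoors for answer set programming and compared it with Ben-Eliyahu's parameters.

For deletion to stratified programs, single-exponential time follows from the 2-approximation for directed subset feedback vertex set of Lokshtanov et al. (2021). Our parameter is never larger than that distance, and Example 2.3 shows that it can be 1 while that distance is linear in the number of atoms.

Lin and Zhao (2004) used the number of even cycles as a parameter. Fichte (2012) replaced it by the size of a set meeting these cycles, found by exhaustive search. For Boolean networks, Aracena (2008) proved the corresponding bound on the number of fixed points. Aracena, Cabrera-Crot, and Salinas (2021) list the fixed points when such a set is supplied.

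The closest structural work is that of Gorsky et al. (2024). In time $g(p)n^{O(1)}$, they either find $f(p)$ vertices meeting all even cycles or certify that $p$ do not suffice, for computable $f$ and $g$. They also introduce decompositions into pieces without even cycles, based on cleaning a highly connected region. Theorem 5.4 shares that aim, and achieves linear size in single-exponential time. As far as we know, no earlier result lists stable models in time single-exponential in the least number of atoms meeting all even cycles, unless such atoms are supplied.

Several of our tools have well-known antecedents. The argument about diagonals in Theorem 4.2 is related to the two-paths theorem for braces of Giannopoulou and Wiederrecht (2021). The use of shortest-path trees in Lemma 5.2 follows work on planar digraphs (Thorup, 2004). The search in MAKE-PLAN adapts the usual construction of directed tree decompositions from balanced separators (Johnson et al., 2001).

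## 8. Conclusion

The stable models of a propositional knowledge base can be listed in time polynomial in its length and in the bound $2^\tau$ on their number. No backdoor has to be supplied. The result is of theoretical interest only, since the constant in the exponent comes from Ramsey's theorem and the directed grid theorem. We also do not obtain a constant-factor approximation of $\tau$, because only the height of our plans is linear.

Two questions remain. The first is how small the exponent of $k$ can be made. The second concerns cycles without negative edges, which we count as even whenever their component contains negation. Lemma 3.1 would allow us to ignore all of them. However, recognizing graphs in which no even cycle contains a negative edge is co-NP-hard (Fichte, 2012), and our theorem does not cover the resulting smaller parameter.

## References

Aracena, J. (2008). Maximum number of fixed points in regulatory Boolean networks. *Bulletin of Mathematical Biology*, *70*, 1398–1409.

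Aracena, J., Cabrera-Crot, L., & Salinas, L. (2021). Finding the fixed points of a Boolean network from a positive feedback vertex set. *Bioinformatics*, *37*, 1148–1155.

Ben-Eliyahu, R. (1996). A hierarchy of tractable subsets for computing stable models. *Journal of Artificial Intelligence Research*, *5*, 27–52.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, *42*, 488–499.

Elkan, C. (1990). A rational reconstruction of nonmonotonic truth maintenance systems. *Artificial Intelligence*, *43*, 219–234.

Fichte, J. K. (2012). The good, the bad, and the odd: Cycles in answer-set programs. arXiv:1205.3663.

Fichte, J. K., & Szeider, S. (2015). Backdoors to tractable answer set programming. *Artificial Intelligence*, *220*, 64–103.

Gelfond, M., & Lifschitz, V. (1988). The stable model semantics for logic programming. In *ICLP/SLP-88*, pp. 1070–1080.

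Giannopoulou, A. C., & Wiederrecht, S. (2021). Two disjoint alternating paths in bipartite graphs. Preprint.

Gorsky, M., Kawarabayashi, K., Kreutzer, S., & Wiederrecht, S. (2024). Packing even directed circuits quarter-integrally. In *STOC-24*. arXiv:2311.16816.

Gottlob, G., Scarcello, F., & Sideri, M. (2002). Fixed-parameter complexity in AI and nonmonotonic reasoning. *Artificial Intelligence*, *138*, 55–86.

Johnson, T., Robertson, N., Seymour, P. D., & Thomas, R. (2001). Directed tree-width. *Journal of Combinatorial Theory, Series B*, *82*, 138–154.

Kawarabayashi, K., & Kreutzer, S. (2015). The directed grid theorem. In *STOC-15*, pp. 655–664.

Kawarabayashi, K., Kreutzer, S., Kwon, O., & Xie, Q. (2020). A half-integral Erdős–Pósa theorem for directed odd cycles. arXiv:2007.12257.

Lifschitz, V., & Turner, H. (1994). Splitting a logic program. In *ICLP-94*, pp. 23–37.

Lin, F., & Zhao, X. (2004). On odd and even cycles in normal logic programs. In *AAAI-04*, pp. 80–85.

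Lokshtanov, D., Misra, P., Ramanujan, M. S., Saurabh, S., & Zehavi, M. (2021). FPT-approximation for FPT problems. In *SODA-21*.

McCuaig, W. (2004). Pólya's permanent problem. *Electronic Journal of Combinatorics*, *11*, R79.

Reed, B., Robertson, N., Seymour, P. D., & Thomas, R. (1996). Packing directed circuits. *Combinatorica*, *16*, 535–554.

Reed, B., Smith, K., & Vetta, A. (2004). Finding odd cycle transversals. *Operations Research Letters*, *32*, 299–301.

Robertson, N., & Seymour, P. D. (1984). Graph minors. III. Planar tree-width. *Journal of Combinatorial Theory, Series B*, *36*, 49–64.

Robertson, N., Seymour, P. D., & Thomas, R. (1999). Permanents, Pfaffian orientations, and even directed circuits. *Annals of Mathematics*, *150*, 929–975.

Thorup, M. (2004). Compact oracles for reachability and approximate distances in planar digraphs. *Journal of the ACM*, *51*, 993–1024.
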